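# Conic Subproblems for Generalized Fractional Programs: Finite Termination in the Linear Case and Arbitrarily Fast Convergence in the Compact Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Crouzeix, Ferland, and Schaible minimizes the largest of $p$ ratios and converges linearly. We replace its subproblem by conic ones, which are convex when the feasible set is convex and the ratios are linear. With exact subproblem solutions, we obtain two results. (a) For continuous data on a compact set, convergence is Q-superlinear, and an exponent can be chosen so that one step reduces the error by any prescribed factor. (b) For linear ratios on a polyhedron, finitely many second-order cone programs of fixed size give an exact optimal solution whenever one exists. On a polytope, a single convex program with a sufficiently large parameter does so. No uniqueness or nondegeneracy is assumed. In a black-box model with inexact subproblems and an unrestricted number of ratios, we also determine asymptotically the best possible error reduction per subproblem.

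**Key Words.** Generalized fractional programming, Dinkelbach-type algorithms, conic programming, finite termination, rate of convergence.

## 1. Introduction

We consider the generalized fractional program

$$\text{(P)}\qquad \bar\theta=\inf_{x\in S} r(x),\qquad r(x)=\max_{1\le i\le p} r_i(x),\qquad r_i=f_i/g_i .$$

Throughout, $S\subset R^n$ is nonempty, $f_i$ and $g_i$ are continuous on $S$, and $g_i>0$ on $S$.

Crouzeix, Ferland, and Schaible (Ref. 1) extended Dinkelbach's method (Ref. 2) to (P). Their iteration minimizes $\max_i[f_i-\theta g_i]$, where $\theta$ is the current objective value. Their main result, Theorem 4.1, gives linear convergence when $S$ is compact. Their Theorem 5.1 gives linear convergence, on a dual program, for linear ratios whose denominators have positive coefficients. Much more is true for one linear ratio on a polytope. The method is then finite (Ref. 3), and a single linear program solves the problem (Ref. 4).

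Several faster methods are known for $p>1$. Dividing the $i$th term by the current value of $g_i$ gives superlinear convergence when the optimal solution is unique (Ref. 5). It gives order $1.618$ or $2$ under regularity conditions (Refs. 6–8). Dual and prox-regularized variants are superlinear under additional assumptions (Refs. 9, 10). The algorithm of Gugat (Ref. 11) is always superlinear on the class of programs treated there. There is also a limit to what the classical subproblem can give. Already for $p=1$, Wang, Chen, and Xia (Ref. 12) show that the best worst-case error after $N$ such subproblems is $\exp(-N\ln N+O(N))$.

We keep the iteration of Ref. 1 and change the subproblem. This has the following consequences.

(i) If $S$ is compact, one subproblem reduces the error by any prescribed factor. With a fixed subproblem, convergence is Q-superlinear, and it is Q-quadratic under quadratic growth (Theorem 4.1). The subproblem is convex for nonnegative convex numerators and concave denominators on a convex set.

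(ii) If the ratios are linear, $S$ is a polyhedron, and (P) has an optimal solution, the algorithm terminates finitely (Theorem 5.1). Its subproblems are second-order cone programs. If $S$ is bounded, one convex program with a large enough parameter suffices (Theorem 5.2).

Thus both properties of a single linear ratio extend to any number of ratios. To our knowledge, no earlier Dinkelbach-type method has either property.

We count subproblems, as in Ref. 1, and make no claim about arithmetic complexity. Our subproblems are nonlinear even for linear data, which finite termination requires (Example 3.1). Without convexity they must be solved globally, like those of Ref. 1. A large reduction in one step calls for an accurate solution of the subproblem, and Theorem 6.1 quantifies this. Polynomial interior-point methods (Ref. 13) and algebraic recovery of exact values (see Ref. 14 for parametric matrix games) are different approaches.

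Several ideas are borrowed. The quadratic transform (Ref. 15) also bounds ratios by a mean inequality, though it can be slower than Dinkelbach's method. Approximation of quasi-convex functions by convexifiable ones is classical (Ref. 16). Our termination argument follows the pattern of exact regularization (Ref. 17) and of the proximal point method at sharp minima (Ref. 18). The function $R$ below is a form of Karmarkar's potential (Ref. 19), and (12) is a Pythagorean inequality of the type studied in Ref. 20. The new point is a regularization that is common to all ratios and makes the subproblem convex.

Section 2 studies the subproblem, and Section 3 states the algorithm. Sections 4 and 5 treat the compact and the linear case. Section 6 deals with inexact subproblems. Before that section, all subproblems are solved exactly.

## 2. General Properties of the Subproblem

Write $g=(g_1,\dots,g_p)$, and let $\|\cdot\|$ be the maximum norm. For positive vectors $v,a\in R^p$, put $t_0=1$ and $t_j=v_j/a_j$ for $1\le j\le p$. For $q\ge1$ and $t>0$, define

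$$h_q(t)=\frac1t\left(\frac{qt+1}{q+1}\right)^{1+1/q},\qquad R(v,a)=\left(\frac1{p+1}\sum_{j=0}^p t_j\right)^{p+1}\Big/\prod_{j=0}^p t_j .$$

Both functions are at least $1$, by the arithmetic-geometric mean inequality. The subproblem is

$$(\mathrm Q_{\theta,a})\qquad G(\theta,a)=\sup_{x\in S}\Phi(x),\qquad \Phi(x)=\min_{1\le i\le p}\frac{\theta-r_i(x)}{H_i(g(x),a)} .$$

We use either the *separate weights* $H_i(v,a)=h_q(v_i/a_i)$ or the *coupled weights* $H_i(v,a)=R(v,a)$. With coupled weights,

$$\Phi(x)=\frac{\theta-r(x)}{R(g(x),a)}.\tag{1}$$

For comparison, the choices $H_i=1/v_i$ and $H_i=a_i/v_i$ give the subproblems of Refs. 1 and 5.

Let $\omega(t)=\ln t+1/t-1$. This function decreases on $(0,1]$ and increases on $[1,\infty)$. Also, $0\le\omega(t)\le(t-1)^2/t$.

**Proposition 2.1.** We have:

(a) $1-1/h_q(t)\le\min\{(t-1)^2/(t+1)^2,\ \omega(t)/q\}$;

(b) $R(v,a)\ge(p+1)^{-(p+1)}\max_{0\le j\le p}t_j\big/\min_{0\le j\le p}t_j$;

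(c) if all components of $v$ and $v'$ are at least $m>0$, then

$$|\ln R(v,a)-\ln R(v',a)|\le(2p+1)\|v-v'\|/m .$$

**Proof.** (a) Let $\beta=q/(q+1)$. Then $\ln(th_q(t))=\beta^{-1}\ln(1+\beta(t-1))$. This is nonincreasing in $\beta$, by concavity of the logarithm. Hence $h_q(t)\le h_1(t)=(t+1)^2/(4t)$, which gives the first bound. For the second,

$$1-\frac1{h_q(t)}\le\ln h_q(t)=\frac{\ln t}{q}+\frac{q+1}{q}\ln\left(1+\frac{1/t-1}{q+1}\right)\le\frac{\omega(t)}q .$$

(b) Use $\sum_j t_j\ge\max_j t_j$ and $\prod_j t_j\le(\max_j t_j)^p\min_j t_j$.

(c) Let $\eta=\|v-v'\|/m$. Passing from $v$ to $v'$ multiplies each of $t_1,\dots,t_p$, and also $\sum_j t_j$, by a factor in $[\exp(-\eta),\exp\eta]$. □

**Proposition 2.2.** For either choice of weights, $G(\theta,a)>0$ if and only if $\theta>\bar\theta$. If $\theta>\bar\theta$ and $x^+$ solves $(\mathrm Q_{\theta,a})$, then $r(x^+)<\theta$ and

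$$\theta-r(x^+)\ge\frac{\theta-r(y)}{\max_iH_i(g(y),a)}\qquad\text{for all }y\in S\text{ with }r(y)\le\theta.\tag{2}$$

**Proof.** We have $\Phi(x)>0$ exactly when $r(x)<\theta$. Since $H_i\ge1$ and $\Phi(x^+)>0$,

$$\theta-r_i(x^+)\ge\Phi(x^+)\ge\Phi(y)\qquad\text{for every } i.$$

Finally, $\Phi(y)$ is at least the right side of (2). □

We now show that the subproblem is a convex program.

**Proposition 2.3.** Let $\theta>\bar\theta$, $t_i(x)=g_i(x)/a_i$, and $s_i(x)=[\theta g_i(x)-f_i(x)]/a_i$. Then $(\mathrm Q_{\theta,a})$ is equivalent to minimizing $\mu\ge0$ over $x\in S$, subject to $s_i\ge0$ and the following constraints for $i=1,\dots,p$:

$$\frac{qt_i+1}{q+1}\le\mu^{1/(q+1)}s_i^{q/(q+1)}\qquad\text{(separate weights)},\tag{3}$$

$$\frac{1+t_1+\dots+t_p}{p+1}\le\Big(\mu s_i\prod_{1\le j\le p,\ j\ne i}t_j\Big)^{1/(p+1)}\qquad\text{(coupled weights)}.\tag{4}$$

These programs are convex if $S$ is convex, the $f_i$ are convex, and the $g_i$ are affine.

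**Proof.** We have $\theta-r_i=s_i/t_i$. So, for $\lambda>0$, the inequality $\Phi(x)\ge1/\lambda$ means that $t_iH_i\le\lambda s_i$ for all $i$. This is (3) with $\mu=\lambda^q$, or (4) with $\mu=\lambda$. The left sides of (3) and (4) are positive, so $\mu=0$ is infeasible.

Under the stated assumptions, the left sides are affine. The right sides are weighted geometric means of nonnegative concave functions of $(x,\mu)$, and hence are concave. □

For linear data, (3) is one power cone constraint per ratio. When $q=2^l-1$, it is equivalent to $l$ three-dimensional second-order cone constraints:

$$y_0=\mu,\qquad y_j\ge0,\quad y_j^2\le y_{j-1}s_i\quad(1\le j\le l),\qquad y_l\ge(qt_i+1)/(q+1).$$

A geometric mean of $p+1$ terms can be represented with $O(p)$ such cones (Ref. 21). So (4) gives a second-order cone program with $O(p^2)$ cones.

**Remark 2.1.** Suppose that $S$ is convex, the $f_i$ are nonnegative and convex, and the $g_i$ are concave. In the subproblem with separate weights, replace $g(x)$ everywhere by a new variable $v$ with $0<v\le g(x)$. Then (3) is convex in $(x,v,\mu)$.

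Proposition 2.2 remains true, because $f_i(x)/v_i\ge r_i(x)$ and each $(y,g(y))$ is feasible. If $S$ is compact and $\theta>\bar\theta$, an optimal solution exists. Indeed, the objective $\min_i s_i/(t_ih_q(t_i))$ extends continuously to $0\le v\le g(x)$, and it is nonpositive when some $v_i=0$.

## 3. Description and Analysis of the Algorithm

Choose one type of weights. With separate weights, the exponent $q=q_k\ge1$ may vary with the iteration.

*Step 1.* Choose $x^0\in S$, and set $k=1$.

*Step 2.* Set $\theta_k=r(x^{k-1})$ and $a^k=g(x^{k-1})$.

*Step 3.* If $G(\theta_k,a^k)=0$, stop and return $x^{k-1}$.

*Step 4.* Otherwise, let $x^k$ be any optimal solution of $(\mathrm Q_{\theta_k,a^k})$. Increase $k$ by one and return to Step 2.

Since $\Phi(x^{k-1})=0$, we have $G(\theta_k,a^k)\ge0$. By Proposition 2.2, the algorithm stops exactly when $x^{k-1}$ solves (P). Until then, $\theta_k$ decreases strictly.

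Let $\bar S$ be the optimal set of (P), and put

$$e_k=\theta_k-\bar\theta,\qquad d(x)=\inf_{y\in\bar S}\|g(x)-g(y)\|.$$

**Proposition 3.1.** Assume that $\bar S\neq\emptyset$ and that $g_i\ge m>0$ on $S$ for all $i$. Suppose that Step 4 produces $x^k$.

(a) With separate weights, for each $y\in\bar S$ and $t_i=g_i(y)/g_i(x^{k-1})$,

$$\frac{e_{k+1}}{e_k}\le\max_i\min\left\{\left(\frac{t_i-1}{t_i+1}\right)^2,\ \frac{\omega(t_i)}{q_k}\right\}.\tag{5}$$

Consequently,

$$e_{k+1}\le\frac{d(x^{k-1})^2}{q_km^2}\,e_k.\tag{6}$$

(b) With coupled weights,

$$e_{k+1}\le\frac{2p+1}{m}\,d(x^k)\,e_k.\tag{7}$$

**Proof.** (a) By (2), $e_k-e_{k+1}\ge e_k/\max_ih_{q_k}(t_i)$. Proposition 2.1(a) now gives (5). Moreover,

$$\omega(t_i)\le(t_i-1)^2/t_i\le\|g(y)-g(x^{k-1})\|^2/m^2 .$$

Taking the infimum over $y\in\bar S$ gives (6).

(b) Let $y\in\bar S$. By (1), the inequality $\Phi(x^k)\ge\Phi(y)$ reads

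$$1-\frac{e_{k+1}}{e_k}\ge\frac{R(g(x^k),a^k)}{R(g(y),a^k)} .$$

By Proposition 2.1(c) and $\exp(-\eta)\ge1-\eta$, the right side is at least $1-(2p+1)\|g(x^k)-g(y)\|/m$. Take the infimum over $y$. □

Note that (7) involves the new point $x^k$. If $d(x^k)$ is bounded by a multiple of $e_{k+1}$, then $e_{k+1}$ appears on both sides, and it must vanish once $e_k$ is small.

**Example 3.1.** Let $S=[1,2]$, $f=(x,2)$, and $g=(1,x)$. Then $\bar\theta=\sqrt2$, attained only at $x=\sqrt2$. A method that starts from rational data and uses only rational operations and basic solutions of linear programs can never reach this point.

With coupled weights and $x^0=2$, we have

$$\Phi(x)=108\min\{2(x-1),\ x(2-x)\}/(4+x)^3 .$$

This function increases on $[1,\sqrt2]$ and decreases on $[\sqrt2,2]$. Hence $x^1=\sqrt2$.

## 4. Compact Case

Let $S$ be compact, and put

$$m=\min_i\min_Sg_i,\qquad\kappa=\max_i\big(\max_Sg_i/\min_Sg_i\big).$$

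We say that (P) has *growth of order* $\gamma>0$ if, for some $c>0$,

$$d(x)^\gamma\le c\,[r(x)-\bar\theta]\qquad\text{for all }x\in S.\tag{8}$$

For Lipschitz $g$, this follows from the usual growth condition in terms of the distance to $\bar S$. It does not require $\bar S$ to be a single point.

**Theorem 4.1.** Assume that $S$ is compact, and use separate weights with any $q_k\ge1$. Then Step 4 can always be carried out, and the following results hold.

(a) At every step,

$$e_{k+1}\le\min\left\{\left(\frac{\kappa-1}{\kappa+1}\right)^2,\ \frac{\kappa-1}{q_k}\right\}e_k.\tag{9}$$

In particular, for any $\epsilon>0$, one subproblem with $q_1\ge(\kappa-1)/\epsilon$ gives $e_2\le\epsilon e_1$.

(b) If the algorithm does not stop, then $\theta_k\to\bar\theta$ Q-superlinearly, even when $q_k=1$ for all $k$. Every cluster point of $\{x^k\}$ solves (P).

(c) If (8) holds, then $e_{k+1}\le c^{2/\gamma}m^{-2}q_k^{-1}e_k^{1+2/\gamma}$.

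The same conclusions hold for the subproblem of Remark 2.1, under the assumptions made there.

**Proof.** By compactness, (P) and the subproblems have optimal solutions.

(a) In (5), we have $1/\kappa\le t_i\le\kappa$. On this interval, $|t-1|/(t+1)\le(\kappa-1)/(\kappa+1)$. Also, $\omega(t)\le\max\{t,1/t\}-1\le\kappa-1$.

(b) By (9), $r(x^k)\to\bar\theta$. So every cluster point is optimal, and compactness gives $d(x^k)\to0$. Then $e_{k+1}/e_k\to0$ by (6).

(c) Apply (8) at $x^{k-1}$ and substitute in (6).

The estimates use the subproblem only through Proposition 2.2, so they also cover Remark 2.1. □

The factor in Proposition 3.2 of Ref. 1 can be $1-1/\kappa$ or larger. For $\kappa>1$, the factor in (9) is smaller than this already at $q_k=1$. It tends to zero as $q_k\to\infty$, and it does not otherwise depend on $p$ or $n$.

With $q_k=1$, convergence is quadratic for $\gamma=2$ and cubic for $\gamma=1$. If $S$, $f$, and $g$ are semialgebraic, then (8) holds for some $\gamma$. This is the Łojasiewicz inequality (Ref. 22, Section 2.6), applied to the continuous semialgebraic function $d$, which vanishes on the zero set of $r-\bar\theta$. The Q-order then exceeds one.

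**Theorem 4.2.** Assume that $S$ is compact, and use coupled weights. If the algorithm does not stop, then $\theta_k\to\bar\theta$ Q-superlinearly. If (8) holds with $\gamma=1$, the algorithm stops after finitely many steps.

**Proof.** The function $R(g(y),g(x))$ is bounded on $S\times S$, so (2) gives $e_k\to0$ along any infinite run. As before, $d(x^k)\to0$, and (7) gives superlinear convergence.

If (8) holds with $\gamma=1$, then (7) becomes

$$e_{k+1}\le(2p+1)c\,m^{-1}e_ke_{k+1}.$$

Hence $e_{k+1}=0$ as soon as $e_k<m/[(2p+1)c]$. □

## 5. Linear Case

In this section, $S$ is a polyhedron, possibly unbounded, and $f_i,g_i$ are affine. Each $g_i$ attains its minimum on $S$, so $g_i\ge m$ on $S$ for some $m>0$.

Suppose that $\bar S=\{x\in S: f(x)\le\bar\theta g(x)\}$ is nonempty. Hoffman's theorem (Ref. 23) bounds the distance from a point to the nonempty solution set of a linear system by a constant times the largest constraint violation. Since $g$ is Lipschitz and $f_i-\bar\theta g_i=g_i(r_i-\bar\theta)$, there is $c_0>0$ such that

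$$d(x)\le c_0\|g(x)\|\,[r(x)-\bar\theta]\qquad\text{for all }x\in S.\tag{10}$$

**Proposition 5.1.** Let $\bar\theta$ be finite and $\theta>\bar\theta$, and use coupled weights. Then $(\mathrm Q_{\theta,a})$ has an optimal solution. Every optimal solution $x^+$ satisfies

$$R(g(y),g(x^+))\le R(g(y),a)\qquad\text{for all }y\in S\text{ with }r(y)\le r(x^+).\tag{11}$$

**Proof.** Write $G=G(\theta,a)$, so that $0<G\le\theta-\bar\theta$. Take a maximizing sequence $\{y^l\}$ with $\Phi(y^l)\ge G/2$. By (1),

$$\bar\theta\le r(y^l)\le\theta,\qquad R(g(y^l),a)\le2(\theta-\bar\theta)/G .$$

By Proposition 2.1(b), $\{g(y^l)\}$ is bounded. Pass to a subsequence with $g(y^l)\to v$ and $r(y^l)\to\tau$. The components of $v$ are at least $m$.

The set of pairs $(u',v')$ such that $f(x)\le u'$ and $g(x)=v'$ for some $x\in S$ is a polyhedron, and hence closed. It contains $(r(y^l)g(y^l),g(y^l))$, and so it contains $(\tau v,v)$. Thus some $x\in S$ has $g(x)=v$ and $r(x)\le\tau$. This point is optimal for the subproblem.

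Now let $x^+$ be optimal and $r(y)\le r(x^+)$. The function $r$ is quasi-convex, so $r\le r(x^+)<\theta$ on the segment from $x^+$ to $y$. By (1), $x^+$ minimizes $R(g(\cdot),a)$ on this segment.

Put $t_j=g_j(x^+)/a_j$, $u_j=g_j(y)/a_j$, and $t_0=u_0=1$. The derivative of $\ln R(g(\cdot),a)$ at $x^+$ in the direction $y-x^+$ is nonnegative. With sums over $0\le j\le p$, this says

$$\frac{\sum_ju_j}{\sum_jt_j}\ge\frac1{p+1}\sum_j\frac{u_j}{t_j}.$$

Raise both sides to the power $p+1$ and divide by $\prod_j(u_j/t_j)$. We obtain

$$R(g(y),a)\ge R(g(y),g(x^+))\,R(g(x^+),a).\tag{12}$$

Since $R\ge1$, (11) follows. □

**Theorem 5.1.** Let $S$ be a polyhedron, let $f_i,g_i$ be affine, and let $\bar\theta$ be finite. Use coupled weights and any $x^0\in S$.

(a) Step 4 can always be carried out, and it is a second-order cone program of fixed size. If the algorithm does not stop, then $\theta_k\to\bar\theta$.

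(b) If (P) has an optimal solution, the algorithm stops after finitely many steps and returns one.

**Proof.** (a) The first assertion follows from Propositions 2.3 and 5.1. Suppose that the run is infinite, and let $\theta_\infty=\lim\theta_k$. Let $y\in S$ satisfy $r(y)\le\theta_\infty$, and put $R_0=R(g(y),g(x^0))$. By (11) and induction,

$$R(g(y),g(x^k))\le R_0\qquad\text{for all }k.\tag{13}$$

Then (2) gives $\theta_k-\theta_{k+1}\ge[\theta_\infty-r(y)]/R_0$. The left side tends to zero, so $r(y)=\theta_\infty$. Thus no feasible point has a value below $\theta_\infty$, and $\theta_\infty=\bar\theta$.

(b) Suppose that the run is infinite, and take $y\in\bar S$ in (13). Proposition 2.1(b) gives

$$\|g(x^k)\|\le M_0:=(p+1)^{p+1}R_0\|g(y)\| .$$

By (10), $d(x^k)\le c_0M_0e_{k+1}$. Hence (7) yields

$$e_{k+1}\le(2p+1)c_0M_0m^{-1}e_ke_{k+1}.$$

Since $e_{k+1}>0$, the sequence $\{e_k\}$ is bounded away from zero. This contradicts (a). □

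Under the hypotheses of Theorem 5.1 of Ref. 1, the optimal value can be found exactly even when it is not attained.

**Corollary 5.1.** Let $S=\{x\ge0: Cx\le b\}$ be nonempty. Let $f_i,g_i$ be affine, and let all coefficients and the constant term of each $g_i$ be positive. Then $\bar\theta$ is obtained from finitely many second-order cone programs.

**Proof.** Consider the polytope

$$\hat S=\Big\{(z,z_0)\ge0:\ Cz\le z_0b,\ \ z_0+\sum_jz_j=1\Big\}.$$

Homogenize $f_i$ and $g_i$ by multiplying their constant terms by $z_0$. The new denominators are positive on $\hat S$.

The map $x\mapsto(x,1)/(1+\sum_jx_j)$ preserves the ratios. Its image is the part of $\hat S$ where $z_0>0$, which is dense in $\hat S$ because $\hat S$ is convex. So the program on $\hat S$ has the optimal value $\bar\theta$ and attains it. Apply Theorem 5.1(b). □

**Example 5.1.** Let $p=1$, $f_1=1+x$, $g_1=x$, and $S=[1,\infty)$. This is Example 2.1 of Ref. 1, where the classical subproblem is unbounded for every $\theta>\bar\theta=1$.

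With $t=x/x^{k-1}$, our objective is a positive multiple of $(t-1)/(t+1)^2$. Hence $x^k=3^kx^0$ and $\theta_k\to1$. The run is infinite because (P) has no optimal solution.

With a different common weight, one step is enough on a polytope.

**Theorem 5.2.** Let $S$ be a polytope, and let $f_i,g_i$ be affine with $0<m\le g_i\le M$ on $S$. Let $\theta>\bar\theta$, $q\ge1$, $\beta=q/(q+1)$, and $E(v)=\prod_{j=1}^p(M/v_j)^2$. Consider the problem of minimizing $\mu\ge0$ over $x\in S$, subject to $\theta g-f\ge0$ and

$$g_i(x)^\beta\,[1+E(g(x))/q]\le\mu^{1-\beta}\,[\theta g_i(x)-f_i(x)]^\beta,\qquad i=1,\dots,p.\tag{14}$$

This program is convex and has an optimal solution. If

$$q>4p\,c_0\,(M/m)^{2p+1}(\theta-\bar\theta),$$

with $c_0$ as in (10), then every optimal $x$ solves (P).

**Proof.** The right side of (14) is concave. For the left side, we show that $v_i^\beta+v_i^\beta E(v)/q$ is convex on $(0,M]^p$, where $E\ge1$.

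The logarithm of $v_i^\beta E(v)$ has second derivative at least $(2-\beta)\xi_i^2/v_i^2$ in any direction $\xi$. Hence $v_i^\beta E(v)$ has second derivative at least $v_i^{\beta-2}\xi_i^2$. That of $v_i^\beta$ is $-\beta(1-\beta)v_i^{\beta-2}\xi_i^2$. Since $\beta(1-\beta)\le1/q$, convexity follows.

As in Proposition 2.3, the program is equivalent to maximizing $[\theta-r(x)]/H(g(x))$, where $H=(1+E/q)^{1+1/q}$. By compactness, there is a maximizer. Let $x^+$ be any maximizer, and put $e^+=r(x^+)-\bar\theta$. On $[m,M]^p$,

$$|\partial\ln H/\partial v_j|\le4(M/m)^{2p}/(qm).$$

Comparing $x^+$ with the points of $\bar S$ as in Proposition 3.1(b), and then using (10), we get

$$\frac{e^+}{\theta-\bar\theta}\le\frac{4p(M/m)^{2p}}{qm}\,d(x^+)\le\frac{4p\,c_0(M/m)^{2p+1}}{q}\,e^+ .$$

For the stated $q$, this forces $e^+=0$. □

The threshold for $q$ involves a Hoffman constant, which is usually unknown. Theorem 5.1 needs no such information.

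## 6. Inexact Subproblems

Large exponents make the subproblem badly scaled. We now determine how much a convex subproblem can achieve when it is solved only to a given precision.

Fix $\kappa>1$ and $0<\delta<1/2$, and put $L=\ln(1/\delta)$. Consider all programs (P) with $p$ ratios and compact $S$ such that

$$z(x)=(f_i(x),g_i(x))_{i=1}^p\in\Omega^p\quad\text{on }S,\qquad\Omega=\{(u,v):1\le v\le\kappa,\ 0\le u\le v\}.$$

A *call* specifies a convex function $\Psi:\Omega^p\to[0,\infty]$. The answer is a point $x\in S$, together with $z(x)$, such that

$$\min\{1,\Psi(z(x))\}\le\inf_{y\in S}\Psi(z(y))+\delta.\tag{15}$$

Thus values are resolved to within $\delta$ on the range $[0,1]$.

A *method* is deterministic and learns about the program only through $N$ adaptive calls. It must return an interval containing $\bar\theta$. Let $\Lambda_N$ be the infimum, over all methods, of the worst-case length of this interval. Put

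$$\nu=\frac{\kappa\ln\kappa}{\kappa-1}\in(1,\kappa),\qquad\sigma=\nu-1-\ln\nu,\qquad\rho=\frac{\sigma}{L+3\sigma+\ln(2\kappa)} .$$

The number $\exp\sigma$ is Specht's ratio (Ref. 24).

**Lemma 6.1.** Let $\psi:\Omega\to[0,\infty]$ be convex, and let $[\ell,\ell+D]\subset[0,1]$ with $D>0$. Then there are $\zeta=(u,v)$ and $\zeta'=(u',v')$ in $\Omega$, with ratios $u/v$ and $u'/v'$ in this interval, such that

$$u/v-u'/v'=\rho D,\qquad\min\{1,\psi(\zeta)\}<\psi(\zeta')+\delta .$$

**Proof.** Put $\Delta=\rho D$ and $K=\sigma/\Delta$, so that $KD=L+3\sigma+\ln(2\kappa)$. The function

$$b(\tau)=\max\{\psi(\tau,1),\ \psi(\kappa\tau,\kappa)\}$$

is convex. If the lemma fails, then for $\ell\le\tau\le\ell+D-\Delta$ and $1\le v\le\kappa$,

$$b(\tau)+\delta\le\min\{1,\psi((\tau+\Delta)v,v)\}.\tag{16}$$

In particular, $0\le b(\tau)\le1$ and $b(\tau)+\delta\le b(\tau+\Delta)$ for these $\tau$. By convexity, $b$ is nondecreasing on $J=[\ell+\Delta,\ell+D-\Delta]$.

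Let

$$\pi=\frac{\nu-1}{\kappa-1},\qquad\tau_-=\tau-\frac{\ln\nu}K,\qquad\tau_+=\tau+\frac{\ln(\kappa/\nu)}K .$$

From $1-\pi+\pi\kappa=\nu$ and $\pi\kappa\ln\kappa=\nu(\nu-1)$, we get

$$(1-\pi)(\tau_-,1)+\pi(\kappa\tau_+,\kappa)=((\tau+\Delta)\nu,\ \nu),$$

$$(1-\pi)\exp(K\tau_-)+\pi\exp(K\tau_+)=\exp(K\tau).$$

Put $\tau_0=\ell+\Delta+K^{-1}\ln\nu$ and

$$W(\tau)=b(\tau)-b(\tau_0)-(\delta/2)\exp[K(\tau-\tau_0-\Delta)].$$

By (16), the two identities, and the convexity of $\psi$,

$$W(\tau)+\delta\le(1-\pi)W(\tau_-)+\pi W(\tau_+)\qquad\text{whenever }\tau_-,\tau_+\in J.\tag{17}$$

The value of $KD$ shows that $\tau_0+\Delta\in J$. Also, $W(\tau_0+\Delta)\ge\delta/2$. Thus $0<\sup_JW\le1$.

Let $\tau\in J$. If $\tau_-\notin J$, then $\tau<\tau_0$, and so $W(\tau)<0$. If $\tau_+\notin J$, then

$$K(\tau-\tau_0-\Delta)>KD-3\sigma-\ln\kappa=L+\ln2,$$

and again $W(\tau)<0$. So (17) applies wherever $W(\tau)>0$, and it gives $W(\tau)+\delta\le\sup_JW$ at all such points. This is impossible. □

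**Theorem 6.1.** In the model above,

$$\left(\frac{\sigma}{L+3\sigma+\ln(2\kappa)}\right)^N\le\Lambda_N\le\left(\frac{\sigma+2/L}{L-\ln L}\right)^N .$$

The upper bound holds for every $p$, and the lower bound for $p\ge N$. Thus, for fixed $\kappa$ and an unrestricted number of ratios, the best reduction factor per call is $(1+o(1))\,\sigma/\ln(1/\delta)$ as $\delta\to0$.

**Proof.** *Upper bound.* Suppose that $\bar\theta\in[U-D,U]$ is known; initially $U=D=1$. Put $K=(L-\ln L)/D$ and call

$$\Psi(z)=\tfrac12\max_i\exp[K(u_i/v_i-U)+\omega(v_i/\nu)-\sigma].$$

This is a limiting form of the separate weights as $q\to\infty$. Each term is a positive multiple of $v_i\exp[(Ku_i+\nu)/v_i]$, which is convex.

Since $\omega(1/\nu)=\omega(\kappa/\nu)=\sigma$, we have $0\le\omega(v_i/\nu)\le\sigma$. Hence the infimum in (15) is at most $\frac12\exp[K(\bar\theta-U)]\le\frac12$. As $\delta<\frac12$, the answer $x$ satisfies

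$$\tfrac12\exp[K(r(x)-U)-\sigma]\le\Psi(z(x))\le\tfrac12\exp[K(\bar\theta-U)]\,\big(1+2\delta\exp(KD)\big).$$

Here $\delta\exp(KD)=1/L$, so $0\le r(x)-\bar\theta\le(\sigma+2/L)/K$. This gives the next interval, and the bound follows by induction.

*Lower bound.* We construct finite sets $S\subset\Omega^p$, with $z(x)=x$. After $k$ calls, we maintain:

- nested intervals $[\ell_k,U_k]$ of length $\rho^k$, starting from $[0,1]$;
- points $\zeta_1',\dots,\zeta_k'\in\Omega$ with ratios at most $\ell_k$;
- points $y^1,\dots,y^k\in\Omega^p$ with $r(y^j)\ge U_k$.

Put $C_k=\{\zeta_1'\}\times\dots\times\{\zeta_k'\}\times\Omega^{p-k}$. Given the next call $\Psi$, define the convex function

$$\psi(\zeta)=\inf\{\Psi(z):z\in C_k,\ z_{k+1}=\zeta\}.$$

Apply Lemma 6.1 on $[\ell_k,U_k]$ to obtain $\zeta$ and $\zeta'$. Set $\zeta_{k+1}'=\zeta'$, and let $\ell_{k+1}$ and $U_{k+1}$ be the ratios of $\zeta'$ and $\zeta$. The inequality in the lemma is strict. So there is $y^{k+1}\in C_k$, with $(k+1)$th component $\zeta$, such that

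$$\min\{1,\Psi(y^{k+1})\}\le\inf_{C_{k+1}}\Psi+\delta .$$

In particular, $r(y^{k+1})\ge U_{k+1}$. Answer with a point among $y^1,\dots,y^{k+1}$ at which $\Psi$ is smallest. This answer satisfies (15) for every $S$ that consists of $y^1,\dots,y^{k+1}$ and points of $C_{k+1}$.

After $N$ calls, choose $y^*\in C_N$ with $r(y^*)\le\ell_N$. The sets $C_k$ are nested, so all answers are valid for both $\{y^1,\dots,y^N\}$ and $\{y^1,\dots,y^N,y^*\}$. The optimal values on these two sets differ by at least $U_N-\ell_N=\rho^N$. □

The lower bound concerns the class of all compact feasible regions, as in Theorem 4.1. We do not claim it for convex $S$ or for fixed $p<N$.
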